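# GENERATORS OF A CLASS OF ENVELOPES: RIGIDITY AND CLASS GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real vector space. The envelopes of a set $\Lambda\subset X$ are the intersections of its translates, and the envelopes of a function $\varphi$ are the suprema of functions $\varphi(\cdot-a)+\alpha$. We call $\Lambda$ or $\varphi$ *rigid* if its class of envelopes determines it up to translation. The generators of the class, taken modulo translations, form an abelian group. For a closed convex set with nonempty interior in a locally convex space, this group is a vector space, which we compute.

We prove that every differentiable convex function on $\mathbb R^n$ is rigid. A Lipschitz convex function on $\mathbb R^2$ fails to be rigid exactly when the closure $D$ of its set of subgradients has more than three extreme points and its gradient, wherever it exists, lies on the boundary of $D$. The group then has dimension $\operatorname{card}(\operatorname{ext}D)-3$, or is infinite-dimensional if $\operatorname{ext}D$ is infinite. In a Banach space of dimension at least two with strictly convex dual, a real-valued function whose deconvolution $\varphi\ominus\varphi$ is the norm fails to be rigid exactly when it is a supremum of affine functions with slopes of norm one. Finally, every countable abelian group is the group of some closed subset of $\mathbb R$.

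*Mathematics Subject Classification.* 52A41, 52A20, 46A55, 06F20.

*Key words and phrases.* $\varphi$-envelope, star-difference, deconvolution, recession cone, class group, eikonal equation, Klee envelope.

## 1. Introduction

Given a vector space $X$ and a function $\varphi:X\to\overline{\mathbb R}$, the conjugacy of Moreau [11] with coupling $\varphi(x-y)$ has as its range the class $\mathcal E^\varphi$ of *$\varphi$-envelopes*. These are the suprema of families of functions $\varphi(\cdot-a)+\alpha$, with $a\in X$ and $\alpha\in\mathbb R$. Cabot, Jourani and Thibault [3] studied this class together with the class $\mathcal I^\Lambda$ of intersections of translates of a set $\Lambda$.

In [3, Section 5] they ask whether two functions, each an envelope of the other, must satisfy $\psi=\varphi(\cdot-a)+\alpha$. They prove this when $\varphi\ominus\varphi=+\infty$ away from the origin, which covers superlinear growth. They also prove it when $-\varphi$ and $-\psi$ are closed, convex and proper, provided that $X$ is finite-dimensional or a conjugate has a point of continuity. They obtain a counterexample from a dense proper subgroup of $X$. The sequel [4], whose full text was not available to us, considers mutually generating functions and sets for general couplings.

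Convex functions of linear growth are not covered by these theorems, and for them the implication can fail. On $\mathbb R^2$, the functions $\varphi(x)=\max(|x_1|,|x_2|)$ and $\psi(x)=\max(|x_1|+1,|x_2|)$ satisfy
$$\psi(x)=\max_\pm\varphi(x_1\pm1,x_2),\qquad \varphi(x)=\max_\pm\psi(x_1,x_2\pm1)-1 .$$
Our first aim is therefore to describe *all* the generators of a given class of envelopes. Modulo translations they form a group $\operatorname{Cl}(\varphi)$, or $\operatorname{Cl}(\Lambda)$ in the case of sets. Our second aim is to decide geometrically when this group is trivial. For a convex function on $\mathbb R^n$, the obstruction turns out to be an equation of eikonal type.

The algebraic framework is borrowed from multiplicative ideal theory. The group $\operatorname{Cl}(\Lambda)$ is the analogue of the class group of a star operation [9], and Spirito [14] has studied when two ideals of a domain generate the same star operation. When $\Lambda$ is a convex cone, the group comes from the Dedekind–MacNeille completion of an ordered group [6]. Section 3 adapts these known ideas. The main results, which are new to our knowledge, are Theorems 4.1, 5.1, 5.2 and 6.1.

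Section 2 fixes the notation. Section 3 introduces the group and shows the role of the stabilizer $\{w:\Lambda+w\subset\Lambda\}$. In Section 4 we compute the group of every closed convex set with nonempty interior in a locally convex space. Section 5 concerns closed sets in finite dimension, convex or not, whose stabilizer is a convex cone. We give a necessary condition for nonrigidity, and we settle the rigidity question when the cone is polyhedral, smooth, or of dimension at most three. For nonconvex sets with other cones we do not obtain a characterization. Section 6 treats the case $\varphi\ominus\varphi=\|\cdot\|$ in Banach spaces with strictly convex dual. Section 7 gives counterexamples.

## 2. Preliminaries

All vector spaces are real, locally convex spaces are Hausdorff, and convex cones contain the origin. We write $\sigma_A$ for the support function of $A$, so that $\sigma_{A+B}=\sigma_A+\sigma_B$ for nonempty sets. The *star-difference* of $\Lambda$ and $A$ is
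$$\Lambda\div A=\{x\in X:\ x+A\subset\Lambda\}.$$
Thus $\mathcal I^\Lambda=\{\Lambda\div A:A\subset X\}$, and
$$(\Lambda\div A)\div B=\Lambda\div(A+B),\qquad \Lambda\div\{a\}=\Lambda-a.\tag{1}$$
The *stabilizer* $S(\Lambda)=\Lambda\div\Lambda$ contains $0$ and is stable under addition. It is closed if $\Lambda$ is closed, and
$$\Lambda\subset\Lambda\div W\iff W\subset S(\Lambda).\tag{2}$$
The stabilizer is a convex cone if $\Lambda$ is convex, if $X\setminus\Lambda$ is convex, or if $\Lambda$ is invariant under positive dilations. For a nonempty closed convex set it is the recession cone $\Lambda^\infty$.

A *generator* of $\mathcal I^\Lambda$ is a set $\Delta$ with $\mathcal I^\Delta=\mathcal I^\Lambda$. The set $\Lambda$ is *rigid* if its translates are the only generators. We always assume that $\Lambda\neq\emptyset$ and $\Lambda\neq X$.

Functions are treated through their epigraphs. The members of $\mathcal I^{\operatorname{epi}\varphi}$ are the epigraphs of the members of $\mathcal E^\varphi$ [3, Proposition 4.1], and the translates of $\operatorname{epi}\varphi$ correspond to the functions $\varphi(\cdot-a)+\alpha$. Each notion defined for sets is applied to $\varphi$ by taking $\Lambda=\operatorname{epi}\varphi$. For real-valued $\varphi$ we have
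$$S(\operatorname{epi}\varphi)=\operatorname{epi}(\varphi\ominus\varphi),\qquad\text{where}\quad(\varphi\ominus\varphi)(w)=\sup_{x\in X}\big(\varphi(x+w)-\varphi(x)\big).$$

We use Milman's theorem [12] in the following form: if a compact convex subset $Q$ of a locally convex space is the closed convex hull of $T$, then $\operatorname{ext}Q\subset\operatorname{cl}T$.

## 3. The class group. General properties

**Proposition 3.1.** *The rule $(\Lambda\div A)\cdot(\Lambda\div B)=\Lambda\div(A+B)$ makes $\mathcal I^\Lambda$ a commutative monoid with identity $\Lambda$. Its invertible elements are the generators of $\mathcal I^\Lambda$.*

*Proof.* By (1), the set $\Lambda\div(A+B)$ equals both $(\Lambda\div A)\div B$ and $(\Lambda\div B)\div A$, so the product is well defined. For $\Delta\in\mathcal I^\Lambda$, the class $\mathcal I^\Delta$ is the set of multiples of $\Delta$. It is the whole monoid exactly when $\Delta$ is invertible. $\square$

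The *class group* $\operatorname{Cl}(\Lambda)$ is the group of generators modulo the subgroup of translates of $\Lambda$. We write it additively and denote by $[A]$ the class of a generator $\Lambda\div A$. Its elements are the translation classes of generators, so $\Lambda$ is rigid if and only if $\operatorname{Cl}(\Lambda)=0$.

We call $(A,B)$ an *inverse pair* if $\Lambda\div(A+B)=\Lambda$. In this case $A$ and $B$ are nonempty, and $A+B\subset S(\Lambda)$.

**Lemma 3.1.** *Let $(A,B)$ be an inverse pair and let $S=S(\Lambda)$.*

(i) *If $A\subset A'+S$ and $A'+B\subset S$, then $\Lambda\div A'=\Lambda\div A$.*

(ii) *We have $\Lambda\div A=\Lambda-a$ if and only if $A\subset a+S$ and $B\subset-a+S$.*

(iii) *For every $x\notin\Lambda$ there is a sequence $(w_i)$ in $A+B$ whose partial sums $s_n$ satisfy $x+s_n\notin\Lambda$ for all $n$.*

*Proof.* (i) We have $\Lambda\subset\Lambda\div(A'+B)\subset\Lambda\div(A+B)=\Lambda$. Hence $\Lambda\div A'$ and $\Lambda\div A$ have the same inverse.

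(ii) Sufficiency is (i) with $A'=\{a\}$. Conversely, if $\Lambda\div A=\Lambda-a$, then $\Lambda\div(A-a)=\Lambda=\Lambda\div(B+a)$, and (2) applies.

(iii) Since $x\notin\Lambda\div(A+B)$, some $w_1\in A+B$ satisfies $x+w_1\notin\Lambda$. Iterate. $\square$

**Proposition 3.2.** *Assume that $K=S(\Lambda)$ is a convex cone. Then every class comes from an inverse pair $(A,B)$ of convex sets. The rule $t[A]=[tA]$, for such $A$ and $t>0$, makes $\operatorname{Cl}(\Lambda)$ a real vector space.*

*Proof.* By Lemma 3.1(i), we may replace $A$, and then $B$, by its convex hull. Put $W=A+B$ and let $0<t\le n$ with $n$ an integer. Then $W+\dots+W=nW\subset tW+K$, so
$$\Lambda\subset\Lambda\div tW\subset\Lambda\div nW=\Lambda .$$
Thus $(tA,tB)$ is an inverse pair. If $A'$ is convex and $\Lambda\div A'=\Lambda\div A$, then $(tA',tB)$ is also an inverse pair, whence $\Lambda\div tA'=\Lambda\div tA$. Translating $A$ translates $tA$, so the rule is well defined. The axioms follow from $t(A+A')=tA+tA'$ and $(s+t)A=sA+tA$, with negative scalars acting through the group inverse. $\square$

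A cone is *simplicial* if it is generated by linearly independent vectors. The next statement identifies the closed convex cones which force rigidity.

**Theorem 3.1.** *Let $K\ne X$ be a closed convex cone in a locally convex space $X$. Every nonempty set $K\div A$ with $A\neq\emptyset$ generates $\mathcal I^K$. Moreover, the following assertions are equivalent:*

(i) *every set with stabilizer $K$ is rigid;*

(ii) *$K$ is rigid;*

(iii) *for all nonempty $A,B$ with $A+B\subset K$, there exists $a\in X$ such that $A\subset a+K$ and $B\subset-a+K$.*

*If $X$ is finite-dimensional and $K$ is pointed, they hold if and only if $K$ is simplicial.*

*Proof.* We follow the classical argument for completions of ordered groups [6]. Let $A$ and $B'=K\div A$ be nonempty, so that $A+B'\subset K$. If $z+A+B'\subset K$, then $z+B'\subset B'$. Hence $nz+A+B'\subset K$ for all $n\ge1$, and $z\in K$ because $K$ is closed. Thus $(A,B')$ is an inverse pair for $K$, which proves the first assertion.

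If $A+B\subset K$, then $B\subset B'$, so Lemma 3.1(ii) gives (ii)$\Rightarrow$(iii). The same lemma gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) holds because $S(K)=K$.

For pointed $K$, assertion (iii) says that in $K-K$, ordered by $K$, every nonempty set bounded below has an infimum. This is true for simplicial cones. The converse follows from Yudin's theorem [1]: a finite-dimensional vector lattice with closed positive cone has a simplicial positive cone. $\square$

**Remark 3.1.** The case $K=\{0\}\times\mathbb R_+$ corresponds to [3, Theorem 5.1(i)]. The case $K=\operatorname{epi}\|\cdot\|$ shows that every real-valued Klee envelope $x\mapsto\sup_y(\|x-y\|-f(y))$ generates the same class as the norm.

## 4. Case of a convex set with nonempty interior

Let $X$ be locally convex and let $\Lambda$ be closed and convex, with $0\in\operatorname{int}\Lambda$. Up to translation, this covers the epigraph of every closed proper convex function that is finite and continuous at some point. The polar $Q=\{\xi\in X^*:\sigma_\Lambda(\xi)\le1\}$ is weak* compact. Put
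$$Z=\operatorname{cl}^{w^*}(\operatorname{ext}Q)\setminus\{0\}.$$
With the weak* topology, $Z$ is locally compact, hence a Baire space. By the bipolar and Krein–Milman theorems,
$$\Lambda=\{x\in X:\ \langle\xi,x\rangle\le1\ \text{ for all }\xi\in Z\}.\tag{3}$$

**Lemma 4.1.** *Let $W\subset X$ be nonempty. If $\sigma_W=0$ on a dense subset of $Z$, then $\Lambda\div W=\Lambda$. Conversely, if $\Lambda\div W=\Lambda$, then $\sigma_W\le0$ on $Z$, with equality on a residual subset of $Z$.*

*Proof.* By (3),
$$\Lambda\div W=\{x:\ \langle\xi,x\rangle+\sigma_W(\xi)\le1\ \text{ for all }\xi\in Z\}.$$
Suppose that $\sigma_W=0$ on a dense set $T\subset Z$. Lower semicontinuity gives $\sigma_W\le0$ on $Z$, so $\Lambda\subset\Lambda\div W$. The reverse inclusion holds because (3) remains true with $T$ in place of $Z$.

Conversely, suppose that $\Lambda\div W=\Lambda$. Then $W\subset\Lambda^\infty$, so $\sigma_W\le0$ on $Q$. For $\varepsilon>0$, the set $O_\varepsilon=\{\xi\in Z:\sigma_W(\xi)>-\varepsilon\}$ is open in $Z$. We show that it is dense.

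Let $x\notin\Lambda$. The gauge $\sigma_Q$ of $\Lambda$ is finite, so some $y=tx$ with $0<t\le1$ satisfies $1<\sigma_Q(y)<1+\varepsilon$. Since $y\notin\Lambda\div W$, there is $\xi\in Z$ with $\langle\xi,y\rangle+\sigma_W(\xi)>1$. It follows that $\xi\in O_\varepsilon$ and that $\langle\xi,x\rangle\ge\langle\xi,y\rangle>1$.

Thus (3) holds with $O_\varepsilon$ in place of $Z$. By the bipolar theorem, $Q$ is the weak* closed convex hull of $O_\varepsilon\cup\{0\}$, and Milman's theorem shows that $O_\varepsilon$ is dense in $Z$. Finally, $\sigma_W=0$ on $\bigcap_nO_{1/n}$. $\square$

We identify two functions on $Z$ that agree on a residual set. Let $\mathcal V$ be the space of those $g:Z\to\mathbb R$ such that each of $g$ and $-g$ is, in this sense, the restriction of the support function of a nonempty set. Let $\mathcal L\subset\mathcal V$ be the subspace of the functions $\langle\cdot,a\rangle$ with $a\in X$.

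**Theorem 4.1.** *Let $\Lambda\neq X$ be a closed convex subset of a locally convex space, with $0\in\operatorname{int}\Lambda$. For nonempty $A$, the set $\Lambda\div A$ generates $\mathcal I^\Lambda$ if and only if $\sigma_A+\sigma_B=0$ on a dense subset of $Z$ for some nonempty $B$. The map $[A]\mapsto\sigma_A|_Z$ is an isomorphism of vector spaces*
$$\operatorname{Cl}(\Lambda)\simeq\mathcal V/\mathcal L .$$

*Proof.* The first assertion is Lemma 4.1 with $W=A+B$.

If $(A,B)$ is an inverse pair, the lemma shows that $\sigma_A$ is finite on $Z$ and belongs to $\mathcal V$. If $\Lambda\div A'=(\Lambda\div A)-a$, then $(A',B-a)$ is an inverse pair. Hence $\sigma_{A'}=-\sigma_B+\langle\cdot,a\rangle=\sigma_A+\langle\cdot,a\rangle$ on a residual set, and the map is well defined.

The map is additive and positively homogeneous, hence linear. It is onto by the first assertion, since residual sets are dense. If $\sigma_A=\langle\cdot,a\rangle$ on a residual set, Lemma 4.1 gives $\Lambda\div(A-a)=\Lambda$, so $[A]=0$. $\square$

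The following example shows that the rigidity problem for convex functions contains the problem of Minkowski decomposability of polytopes. Recall that a polytope is *indecomposable* if all its summands are homothetic to it or reduced to a point [13].

**Example 4.1.** Let $P\subset\mathbb R^n$, $n\geq2$, be a polytope with $0\in\operatorname{int}P$, and let $D$ be its polar. Choose a point $z_j$ in the relative interior of each facet of $D$, and put
$$\varphi(x)=\max\Big(\sigma_D(x),\ 1+\max_j\langle z_j,x\rangle\Big).$$
*Then $\varphi$ is rigid if and only if $P$ is indecomposable.*

Indeed, $1+\langle z_j,\cdot\rangle$ is the only active affine piece at the vertex of $P$ dual to the $j$th facet. For a vertex $v$ of $D$, the piece $\langle v,\cdot\rangle$ is the only active one far out in a direction exposing $v$. After a translation of $\operatorname{epi}\varphi$, the set $Z$ therefore consists of positive multiples of the vectors $(v,-1)$ and $(z_j,-1)$.

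If $\sigma_A+\sigma_B=0$ on $Z$, the convex function $(\sigma_A+\sigma_B)(\cdot,-1)$ is nonpositive on $D$ and vanishes at each $z_j$. It then vanishes on each facet, so $\sigma_A(\cdot,-1)$ is affine on each facet. Conversely, a function on $\partial D$ that is affine on each facet is determined by its values at the vertices. Both it and its opposite extend to polyhedral convex functions on $D$. Hence $\operatorname{Cl}(\varphi)$ is the space of such functions modulo affine functions.

Extend these functions by positive homogeneity, noting that $\sigma_P=1$ on $\partial D$. We obtain the functions $g$ that are linear on each normal cone of $P$, modulo linear functions and multiples of $\sigma_P$. The support function of any summand of $P$ is such a $g$. Conversely, for such a $g$ the functions $\frac12\sigma_P\pm\varepsilon g$ are convex when $\varepsilon$ is small, and they define a decomposition of $P$. This proves the claim.

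## 5. Case of a finite-dimensional space

In this section $X$ is finite-dimensional, $\Lambda$ is closed, and $K=S(\Lambda)$ is a convex cone. The set $\Lambda$ need not be convex. Passing to the quotient by $K\cap-K$ does not change the class group, so we assume that $K$ is pointed. The case $K=\{0\}$ is settled by Theorem 3.1 and is left aside in the proofs.

Put $V=K-K$ and fix $e\in\operatorname{ri}K$. The polar $K^\circ$ is taken in $V^*$, where it has nonempty interior and a compact base $\Omega$. Replacing an inverse pair $(A,B)$ by $(A-a,B+a)$ with $a\in A$, we may always assume that $A,B\subset V$.

For a convex cone $F\subset K$, put $F^\triangle=K^\circ\cap F^\perp$. We say that $x$ *escapes along* $F$ if $(x+F)\cap\Lambda=\emptyset$. In that case $(x+F-K)\cap\Lambda=\emptyset$. In particular, $x$ also escapes along the smallest face of $K$ containing $F$, because this face lies in $F-K$.

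### 5.1. Construction of generators

For a closed union $\Sigma$ of faces of $K^\circ$, let $H(\Sigma)$ be the space of continuous functions on $\Sigma$ that are linear on each face contained in $\Sigma$. For $g\in H(\Sigma)$, put
$$A_g=\{a\in V:\ \langle\cdot,a\rangle\le g\text{ on }\Sigma\}.$$

**Lemma 5.1.** *Assume that $\Sigma$ generates the convex cone $K^\circ$, and that each $x\notin\Lambda$ escapes along some $F$ with $F^\triangle\subset\Sigma$. Then $\sigma_{A_g}=g$ on $\Sigma$, and $g\mapsto[A_g]$ induces an injective linear map $H(\Sigma)/V\to\operatorname{Cl}(\Lambda)$.*

*Proof.* Consider the convex cone generated by $(0,1)$ and by the graph of $g$ over the compact set $\Sigma\cap\Omega$. It is closed, and it is the epigraph of the proper sublinear function
$$\hat g(\xi)=\min\Big\{\sum_i g(\xi_i):\ \xi_i\in\Sigma,\ \sum_i\xi_i=\xi\Big\}.$$
Hence $\hat g=\sigma_{A_g}$. If $\xi$ lies in a face contained in $\Sigma$, then all the $\xi_i$ lie in that face, so $\hat g(\xi)=g(\xi)$.

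Next let $W\subset V$ be convex, with $\sigma_W=0$ on $\Sigma$. We claim that $\Lambda\div W=\Lambda$. Since $\Sigma$ generates $K^\circ$, we have $W\subset K$, and so $\Lambda\subset\Lambda\div W$.

Let $x\notin\Lambda$. For small $\varepsilon>0$, the point $x+\varepsilon e$ is outside $\Lambda$, so it escapes along some $F$ with $F^\triangle\subset\Sigma$. With $U=\varepsilon e+F-K$, the set $x+U$ misses $\Lambda$. If $W\cap U$ were empty, some nonzero $\xi\in V^*$ would satisfy $\sigma_W(\xi)\le\inf_U\xi$. Finiteness of this infimum forces $\xi\in F^\triangle$, and then
$$0=\sigma_W(\xi)\le\varepsilon\langle\xi,e\rangle<0,$$
a contradiction. Thus $W$ meets $U$, and $x\notin\Lambda\div W$. The claim follows.

Consequently $(A_g,A_{-g})$ and $(A_g+A_{g'},A_{-g-g'})$ are inverse pairs. Together with $A_{tg}=tA_g$ for $t>0$, this shows that $g\mapsto[A_g]$ is linear. By Lemma 3.1(ii), $[A_g]=0$ if and only if some $a\in V$ satisfies $g\le\langle\cdot,a\rangle$ and $-g\le-\langle\cdot,a\rangle$ on $\Sigma$. $\square$

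### 5.2. The polyhedral case

Let $K$ be polyhedral. A face $F$ of $K$ is *associated with $\Lambda$* if, for some $x\notin\Lambda$, it is maximal among the faces along which $x$ escapes. This notion is modelled on the associated faces of Miller [10]. Let $\Sigma_\Lambda$ be the union of the cones $F^\triangle$ over all associated faces $F$. The resulting formula resembles the description of the Picard group of a toric variety [7].

**Theorem 5.1.** *Let $\Lambda$ be a closed subset of a finite-dimensional space whose stabilizer $K$ is a pointed polyhedral cone. Then $\Sigma_\Lambda$ generates $K^\circ$, and*
$$\operatorname{Cl}(\Lambda)\simeq H(\Sigma_\Lambda)/V .$$

*Proof.* Every $x\notin\Lambda$ escapes along $\{0\}$, hence along an associated face.

Let $v\in V$ satisfy $\langle\cdot,v\rangle\le0$ on $\Sigma_\Lambda$. Suppose that $x\in\Lambda$ and $x+v\notin\Lambda$, and let $x+v$ escape along the associated face $F$. Take $f\in\operatorname{ri}F$. Testing on the finitely many extreme rays of $K^\circ$ shows that $v+tf\in K$ for large $t$. Then $x+v+tf\in\Lambda$, a contradiction. Hence $v\in S(\Lambda)=K$. By polarity, $\Sigma_\Lambda$ generates $K^\circ$, and Lemma 5.1 applies.

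It remains to prove surjectivity. Let $(A,B)$ be an inverse pair and put $W=A+B$. We show that $\sigma_W=0$ on $\Sigma_\Lambda$.

Let $F$ be a maximal face along which a point $x$ escapes. If $G\not\subset F$ is a face, then $x$ does not escape along $F+G$. So there is $f_G\in F$ such that $x+f_G+G$ meets $\Lambda$. The point $y=x+\sum_Gf_G$ is outside $\Lambda$ and escapes along no face $G\not\subset F$.

Take the sequences $(w_i)$ and $(s_n)$ given by Lemma 3.1(iii) for $y$. For each $\xi\in K^\circ$, the sequence $\langle\xi,s_n\rangle$ is nonpositive and nonincreasing. The $\xi$ for which it is bounded form a face of $K^\circ$, which equals $G^\triangle$ for some face $G$ of $K$.

For $u\in G$, testing again on the extreme rays gives $s_n-u\in K$ for large $n$, so $y+u\notin\Lambda$. Thus $y$ escapes along $G$, whence $G\subset F$ and $F^\triangle\subset G^\triangle$. For $\xi\in F^\triangle$, the series $\sum_i\langle\xi,w_i\rangle$ therefore converges, and $\sigma_W(\xi)=0$.

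The sublinear functions $\sigma_A$ and $\sigma_B$ are thus opposite on each such $F^\triangle$, so $g=\sigma_A|_{\Sigma_\Lambda}$ belongs to $H(\Sigma_\Lambda)$. We have $A\subset A_g$ and $A_g+B\subset K$. Lemma 3.1(i) gives $[A]=[A_g]$. $\square$

### 5.3. A criterion by half-lines

Consider the condition

**(H)** every $x\notin\Lambda$ escapes along a half-line $\mathbb R_+k$ with $k\in K\setminus\{0\}$.

We call $K$ *smooth* if every nonzero proper face of $K^\circ$ is a half-line. The Lorentz cone is an example.

**Theorem 5.2.** *Let $\Lambda$ be a closed subset of a finite-dimensional space whose stabilizer $K$ is a pointed convex cone.*

(i) *If $\dim K\le2$, or if* (H) *fails, then $\Lambda$ is rigid.*

(ii) *Assume that* (H) *holds and $\dim K=3$. If $K$ has finitely many extreme rays, say $m$, then $\dim\operatorname{Cl}(\Lambda)=m-3$. Otherwise $\operatorname{Cl}(\Lambda)$ is infinite-dimensional.*

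(iii) *If* (H) *holds and $K$ is smooth with $\dim K\ge3$, then $\operatorname{Cl}(\Lambda)$ is infinite-dimensional.*

*Proof.* (i) If $\dim K\le2$, then $K$ is simplicial and Theorem 3.1 applies.

Now let $(A,B)$ be an inverse pair with $[A]\ne0$. We prove (H). Put $W=A+B$ and fix $\xi_0\in\operatorname{int}K^\circ$. The convex function $\sigma_W$ is nonpositive on $K^\circ$. If it vanished at $\xi_0$, it would vanish on all of $K^\circ$. We would then have $\sigma_A=-\sigma_B=\langle\cdot,a\rangle$ on $K^\circ$ for some $a\in V$. This gives $A\subset a+K$ and $B\subset-a+K$, contrary to Lemma 3.1(ii). Hence $\sigma_W(\xi_0)<0$.

Let $x\notin\Lambda$, choose $\varepsilon>0$ with $x+\varepsilon e\notin\Lambda$, and apply Lemma 3.1(iii) to the latter point. Since $\langle\xi_0,s_n\rangle\le n\sigma_W(\xi_0)$, we have $\|s_n\|\to\infty$. Along a subsequence, $s_n/\|s_n\|\to k\in K\setminus\{0\}$. For fixed $t\ge0$ and large $n$ in this subsequence,
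$$(x+\varepsilon e+s_n)-(x+tk)=\Big(1-\frac t{\|s_n\|}\Big)s_n+\Big[\varepsilon e+t\Big(\frac{s_n}{\|s_n\|}-k\Big)\Big]\in K .$$
Therefore $x+tk\notin\Lambda$, which proves (H).

(iii) Under (H), Lemma 5.1 applies to $\Sigma=\partial K^\circ$. If $K$ is smooth, then $H(\Sigma)$ is the space of all continuous functions on the relative boundary of $\Omega$. It is infinite-dimensional, since $\dim\Omega\ge2$.

(ii) Here $\Omega$ is a planar convex body. Suppose first that $K$ is polyhedral. By (H), the face $\{0\}$ is not associated with $\Lambda$, so $\Sigma_\Lambda\subset\partial K^\circ$. By Theorem 5.1, $\Sigma_\Lambda$ contains the $m$ extreme rays of $K^\circ$. Each proper face of $K^\circ$ is simplicial, so $H(\Sigma_\Lambda)\simeq\mathbb R^m$. Theorem 5.1 now gives the dimension.

Otherwise $\operatorname{ext}\Omega$ is infinite. Take a continuous function on the relative boundary of $\Omega$, and replace it on each edge by its affine interpolant between the endpoints. The result is continuous, because only finitely many edges are longer than a given positive number. Hence $H(\partial K^\circ)$ is infinite-dimensional, and Lemma 5.1 concludes the proof. $\square$

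Condition (H) is not sufficient for general nonsimplicial cones of dimension four. In Example 4.1, take for $P$ an octahedron, which is indecomposable. The function $\varphi$ is then rigid, although (H) holds by Corollary 5.2(ii) below.

### 5.4. Convex sets and convex functions

**Corollary 5.1.** *Let $\Lambda\subset\mathbb R^n$ be closed and convex, with nonempty interior.*

(i) *If $\Lambda$ contains no line, then* (H) *holds if and only if $\partial\Lambda$ is a union of half-lines.*

(ii) *If $\Lambda$ has a unique supporting hyperplane at each boundary point, then it is rigid.*

(iii) *If $n\le2$, then $\Lambda$ is rigid. If $n=3$, then $\Lambda$ fails to be rigid exactly when it contains no line, $\partial\Lambda$ is a union of half-lines, and $\Lambda^\infty$ has more than three extreme rays.*

*Proof.* (i) Assume (H) and let $y\in\partial\Lambda$. Choose points $x_j\to y$ outside $\Lambda$, escaping along unit directions $k_j\in K$. For a cluster point $k$ of $(k_j)$, the half-line $y+\mathbb R_+k$ lies both in $\Lambda$ and in the closure of its complement. It therefore lies in $\partial\Lambda$.

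Conversely, let $x\notin\Lambda$ and $z\in\operatorname{int}\Lambda$. Take $y=\lambda x+(1-\lambda)z\in\partial\Lambda$ with $0<\lambda<1$, and a half-line $y+\mathbb R_+k\subset\partial\Lambda$. Then $k\in K$. If $x+tk\in\Lambda$ for some $t\geq0$, then $y+\lambda tk\in\operatorname{int}\Lambda$, which is impossible.

(ii) Passing to a quotient, we may assume that $\Lambda$ contains no line, and also that $K\ne\{0\}$. A linear form $\xi$ that is negative on $K\setminus\{0\}$ attains its maximum over $\Lambda$ at some point $y$. If (H) held, some half-line $y+\mathbb R_+k$ would lie in $\partial\Lambda$. The supporting hyperplane at $y+k$ would contain this half-line, so it would be the supporting hyperplane at $y$. This gives $\langle\xi,k\rangle=0$, a contradiction. Theorem 5.2(i) applies.

(iii) Combine (i) with Theorem 5.2. If $n\le3$ and $\Lambda$ contains a line, its pointed quotient cone has dimension at most two. $\square$

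For the Lorentz cone, the convex sets satisfying (H) are intersections of half-spaces bounded by null hyperplanes. Such sets appear in Lorentzian geometry as the closures of regular domains [2].

**Corollary 5.2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and let $D=\operatorname{cl}(\operatorname{dom}\varphi^*)$, the closure of its set of subgradients.*

(i) *If $n=1$, or if $\varphi$ is differentiable, then $\varphi$ is rigid.*

(ii) *Assume that $\operatorname{int}D\neq\emptyset$. Then $\operatorname{epi}\varphi$ satisfies* (H) *if and only if*
$$\nabla\varphi(x)\in\partial D\quad\text{at every point $x$ where $\varphi$ is differentiable.}\tag{4}$$
*In particular, $\varphi$ is rigid unless* (4) *holds.*

(iii) *Let $n=2$ and let $\varphi$ be Lipschitz. Then $\varphi$ fails to be rigid if and only if* (4) *holds and $D$ has more than three extreme points. In that case $\dim\operatorname{Cl}(\varphi)=\operatorname{card}(\operatorname{ext}D)-3$ if $\operatorname{ext}D$ is finite, and the dimension is infinite otherwise.*

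*Proof.* Assertion (i) follows from Corollary 5.1.

For (ii), the cone $K=\operatorname{epi}\sigma_D$ is pointed. Under (H), each point $(x,\varphi(x))$ is the origin of a half-line in the graph. Its direction is $(w,\sigma_D(w))$ for some $w\ne0$. At a point of differentiability this gives $\langle\nabla\varphi(x),w\rangle=\sigma_D(w)$, whence (4).

Conversely, assume (4) and let $r<\varphi(x)$. Points of differentiability are dense, so some tangent affine minorant $\ell$ with slope $\xi\in\partial D$ satisfies $\ell(x)>r$. Choose $w\neq0$ with $\langle\xi,w\rangle=\sigma_D(w)$. Then $(x,r)$ escapes along the direction $(w,\sigma_D(w))$.

For (iii), if $\operatorname{int}D=\emptyset$, then $\operatorname{epi}\varphi$ contains a line and is rigid. Otherwise $D\times\{-1\}$ is a base of $K^\circ$, and we apply (ii) and Theorem 5.2. $\square$

## 6. Case $\varphi\ominus\varphi=\|\cdot\|$

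Let $X$ be a Banach space. The equality $\varphi\ominus\varphi=\|\cdot\|$ holds, for instance, whenever $\varphi$ is $1$-Lipschitz and $\varphi(x)/\|x\|$ tends to $1$ or to $-1$ at infinity. No convexity is assumed below; it is a consequence of nonrigidity.

The first part of the proof builds a Busemann function and uses strict convexity of the dual to show that it is affine. Compare Walsh [16, Section 3], and the argument of Vlasov [15] for Chebyshev sets.

**Theorem 6.1.** *Let $X$ be a Banach space of dimension at least two with strictly convex dual norm. Let $\varphi:X\to\mathbb R$ satisfy $\varphi\ominus\varphi=\|\cdot\|$. The following assertions are equivalent:*

(i) *$\varphi$ is not rigid;*

(ii) *$\varphi$ is a supremum of continuous affine functions with slopes of norm one;*

(iii) *$\operatorname{Cl}(\varphi)$ is infinite-dimensional.*

*If $X$ is an Asplund space, they are also equivalent to:*

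(iv) *$\varphi$ is convex, and $\|\varphi'(x)\|=1$ at every point of Fréchet differentiability.*

*Proof.* Put $\Lambda=\operatorname{epi}\varphi$, whose stabilizer is $K=\operatorname{epi}\|\cdot\|$. The implication (iii)$\Rightarrow$(i) is trivial.

(i)$\Rightarrow$(ii). Let $(A,B)$ be an inverse pair with $[A]\ne0$. We first show that
$$\delta=\inf\{c:(w,c)\in A+B\}>0 .$$
Otherwise, choose $p_n\in A$ and $q_n\in B$ with $p_n+q_n\to0$. The points $p_n+q_m$ and $p_m+q_n$ belong to $K$, and their sum tends to $0$ as $n,m\to\infty$. Since $\|w\|\le c$ for $(w,c)\in K$, each of them tends to $0$. Hence $(p_n)$ is a Cauchy sequence. If $p$ is its limit, then $q_n\to-p$. Passing to the limit in $A+q_n\subset K$ and $B+p_n\subset K$ contradicts Lemma 3.1(ii).

Let $r<\varphi(x)$. Lemma 3.1(iii) gives points $(w_i,c_i)\in A+B$ whose partial sums $(s_n,t_n)$ satisfy $r+t_n<\varphi(x+s_n)$. Moreover $\|w_i\|\le c_i$ and $t_n\ge n\delta$. With $(s_0,t_0)=(0,0)$, define
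$$f_n(z)=\|x+s_n-z\|-r-t_n .$$
These functions are convex and $1$-Lipschitz, and they form a nonincreasing sequence. They are bounded below by $-\varphi$, because $\varphi$ is $1$-Lipschitz. Their limit $f$ is thus convex and $1$-Lipschitz, with
$$-f\le\varphi,\qquad f(x+s_n)\le-r-t_n\quad(n\ge0).$$

Let $\xi\in\operatorname{dom}f^*$. Fenchel's inequality at $x+s_n$ gives
$$t_n\le C-\langle\xi,s_n\rangle\le C+\|\xi\|\,t_n,$$
with $C$ independent of $n$. Hence $\|\xi\|\ge1$, and so $\|\xi\|=1$. The nonempty convex set $\operatorname{dom}f^*$ thus lies in the unit sphere. By strict convexity it is a singleton. Therefore $-f$ is an affine minorant of $\varphi$ with slope of norm one, and $-f(x)\ge r$. This proves (ii).

(ii)$\Rightarrow$(iii). For a weak* continuous function $g$ on the ball $B_{X^*}$, put
$$A_g=\{(a,\alpha)\in X\times\mathbb R:\ \langle\cdot,a\rangle-\alpha\le g\text{ on }B_{X^*}\}.$$
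Let $C_g$ be the weak* closed convex hull of the graph of $g$. It is compact, and by the Hahn–Banach theorem
$$\sigma_{A_g}(\xi,-1)=\min\{t:(\xi,t)\in C_g\}\qquad(\xi\in B_{X^*}).$$
If $\|\xi\|=1$, then $\xi$ is an extreme point of the ball. The lowest point of $C_g$ above $\xi$ is then extreme in $C_g$, so it lies in the graph of $g$ by Milman's theorem. Thus $\sigma_{A_g}(\xi,-1)=g(\xi)$ on the unit sphere.

By (ii), $\Lambda$ is an intersection of half-spaces with normals $(\xi,-1)$, where $\|\xi\|=1$. Hence $\Lambda\div W=\Lambda$ whenever $\sigma_W$ vanishes at all such vectors. As in the last paragraph of the proof of Lemma 5.1, the map $g\mapsto[A_g]$ is therefore linear, and $[A_g]=0$ forces $g$ to agree on the sphere with a function $\langle\cdot,a\rangle-\alpha$.

Fix a unit vector $u$ and take $g(\xi)=P(\langle\xi,u\rangle)$, where $P$ is a polynomial. Since $\dim X\ge2$, every point of the ball lies on a chord on which $\langle\cdot,u\rangle$ is constant. If $g$ agrees with an affine function on the sphere, it therefore does so on the ball, and $\deg P\le1$. The monomials of degree at least two thus give linearly independent classes.

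(ii)$\Rightarrow$(iv). Convexity is clear. Let $\varphi$ be Fréchet differentiable at $x$, and let $\ell_n$ be affine minorants with unit slopes $\xi_n$ and $\ell_n(x)\to\varphi(x)$. For $\eta>0$,
$$\eta\,\|\xi_n-\varphi'(x)\|\le\sup_{\|h\|\le\eta}\big(\varphi(x+h)-\varphi(x)-\langle\varphi'(x),h\rangle\big)+\varphi(x)-\ell_n(x).$$
Letting $n\to\infty$ and then $\eta\to0$ gives $\xi_n\to\varphi'(x)$ in norm.

(iv)$\Rightarrow$(ii). In an Asplund space, the points of Fréchet differentiability of $\varphi$ are dense. The Lipschitz convex function $\varphi$ is the supremum of its tangents at these points. $\square$

**Example 6.1.** Fréchet differentiability cannot be replaced by Gâteaux differentiability in (iv). On $\ell^2$, let
$$\varphi(x)=\max_{\|\xi\|\le1}\Big(\langle\xi,x\rangle-\sum_{n\ge1}\frac{\xi_n^2}n\Big).$$
This function is $1$-Lipschitz and satisfies $\|x\|-1\le\varphi(x)\le\|x\|$, so $\varphi\ominus\varphi=\|\cdot\|$. The maximizer is unique, so $\varphi$ is Gâteaux differentiable everywhere, with derivative $0$ at the origin. However, the maximized function is weakly continuous on the ball, in which the sphere is weakly dense. Hence (ii) holds, and $\operatorname{Cl}(\varphi)$ is infinite-dimensional.

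## 7. Counterexamples

### 7.1. Uniform limits of translates

Let $\varphi$ and $\psi$ be real-valued, and suppose that $\varepsilon_n=\sup|\psi-\varphi(\cdot-a_n)|$ is finite and tends to $0$. Then
$$\psi=\sup_n\big(\varphi(\cdot-a_n)-\varepsilon_n\big),\qquad\varphi=\sup_n\big(\psi(\cdot+a_n)-\varepsilon_n\big).$$
Hence $\mathcal E^\psi=\mathcal E^\varphi$, and likewise $\mathcal E^{-\psi}=\mathcal E^{-\varphi}$.

**Example 7.1.** Convexity cannot be dropped from Corollary 5.2(i), even for bounded analytic functions on $\mathbb R$. By Kronecker's theorem, $\psi(x)=\cos x-\cos\sqrt2x$ is a uniform limit of translates of $\varphi(x)=\cos x+\cos\sqrt2x$. An equality $\psi=\varphi(\cdot-a)+\alpha$ would require both $a\in2\pi\mathbb Z$ and $\sqrt2a\in\pi+2\pi\mathbb Z$, which is impossible.

**Example 7.2.** Let $X$ be an infinite-dimensional normed space. Take a biorthogonal sequence $(x_n,\xi_n)$ with $\|\xi_n\|=1$, and put $\theta(t)=\sqrt{1+t^2}$. The functions
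$$\varphi(x)=\sum_{n\ge1}2^{-n}\theta(\langle\xi_n,x\rangle),\qquad\psi(x)=\sum_{n\ge1}2^{-n}\theta(\langle\xi_n,x\rangle-n)$$
are convex, Lipschitz and Fréchet differentiable. With $a_N=\sum_{n\le N}nx_n$, we have
$$|\psi-\varphi(\cdot-a_N)|\le\sum_{n>N}n2^{-n}\longrightarrow0 .$$
If $\psi=\varphi(\cdot-a)+\alpha$, restriction to the line $\mathbb Rx_n$ gives $\langle\xi_n,a\rangle=n$ for every $n$. This contradicts $|\langle\xi_n,a\rangle|\le\|a\|$.

Thus neither $\varphi$ nor $-\varphi$ is rigid. In every infinite-dimensional normed space, the analogue of Corollary 5.2(i) is therefore false, and so is [3, Theorem 5.2] without its continuity assumption.

### 7.2. Prescribing the class group

When the stabilizer is not a convex cone, the class group need not be a vector space. We place in the real line the standard monoid version [8] of Claborn's realization theorem [5].

**Proposition 7.1.** *Every countable abelian group $G$ is isomorphic to $\operatorname{Cl}(\Lambda)$ for some closed discrete set $\Lambda\subset\mathbb R$.*

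*Proof.* Choose rationally independent real numbers $\lambda_p\ge p$ for $p\ge1$. Order the group $M=\bigoplus_p\mathbb Z\lambda_p$ coordinatewise, with positive cone $M_+$. Choose a homomorphism $\pi:M\to G$ such that each element of $G$ equals $\pi(\lambda_p)$ for infinitely many $p$. Put
$$N=\ker\pi,\qquad\Lambda_f=N\cap(f+M_+)\quad(f\in M),\qquad\Lambda=\Lambda_0 .$$
Every bounded interval contains only finitely many points of $\Lambda$. Since $f+\lambda_p\in\Lambda_f$ for infinitely many $p$, the infimum of $\Lambda_f$ in $M$ is $f$.

Suppose that $A$ and $\Lambda\div A$ are nonempty. After a translation, $A\subset N$. Then $A$ is bounded below in $M$, and $\Lambda\div A=\Lambda_{-\inf A}$. Infima add under Minkowski sums, and every $f\in M$ occurs as an infimum. Hence $f\mapsto\Lambda_f$ is an injective homomorphism from $M$ into the group of generators, and its image meets every translation class.

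Finally, if $\Lambda_f=\Lambda+h$, then $h\in N$ and $\Lambda+h=\Lambda_h$, so $f=h$. Conversely, $\Lambda_f=\Lambda+f$ for $f\in N$. Therefore $\operatorname{Cl}(\Lambda)\simeq M/N\simeq G$. $\square$
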